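\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rk}{\mathrm{rk}}

\title{Short Proofs on the Integration of\\ Shapley--Scarf Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kumar, Manocha and Ortega used a theorem of Knuth to compute the expected
gains from merging Shapley--Scarf markets with independent, uniformly random
preferences. I prove their formula directly, without Knuth's theorem or any
equivalence with serial dictatorship. I also give a short proof of their
worst-case bound, which is valid and sharp when at least two markets merge and
each has at least two agents. The bound can fail when some market has a single
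agent, and I find the exact worst case for all market sizes.
\end{abstract}

\section{Introduction}

In a Shapley--Scarf market, each agent owns a house and houses are swapped
without money. When several such markets merge, every agent acquires new
trading partners but also new rivals. \citet{kmo}, henceforth KMO, measure the
net effect by the change in the rank of each agent's house when $k$
communities, of sizes $n_1,\dots,n_k$, become one market of size $n$. Their
main results are a worst-case bound on this change and an exact formula for its
expectation. This paper proves both from the definition of the top trading
cycles algorithm (TTC). The propositions are numbered to match theirs.

The first two results concern the worst case. At most $n-k$ agents are harmed
(Proposition~\ref{p:number}). If $k\ge2$ and every community has at least two
members, the smallest possible total gain is $(-n^2+n+k^2+k)/2$
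(Proposition~\ref{p:size}). Both bounds follow from listing the agents in the
order in which they leave TTC, which replaces KMO's three auxiliary lemmas. KMO
state the second bound without restrictions, and in that generality it is
false. Proposition~\ref{p:size} gives the true minimum for every partition, so
it recovers their statement wherever that statement holds.

The third result is KMO's formula for the expected gains under independent,
uniformly random preferences, for arbitrary community sizes
(Proposition~\ref{p:mean}). The main simplification is here. Fix an agent, and
let all the others make their choices by reading from one shared sequence of
random houses. If TTC is run along a path that starts at the fixed agent, then
\emph{she receives her favourite among the houses that do not appear before her
own in the sequence}. The number of such houses is uniformly distributed, and
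the formula follows in a few lines.

The same observation shows that, in such random markets, the expected share of
harmed agents is below one half in every community
(Proposition~\ref{p:harmed}). KMO obtained a bound of one half for equal
communities of at most 25 agents, and asked for an improvement of their general
estimate.

\paragraph{Structure of the paper}
Earlier work is reviewed in Section~\ref{s:lit}. Notation and an example follow
in Sections~\ref{s:model} and~\ref{s:ex}. The proofs are in
Sections~\ref{s:worst} and~\ref{s:avg}, which can be read independently, and
closing remarks are in Section~\ref{s:end}.

\section{Related Literature}\label{s:lit}

The model, the formula in Proposition~\ref{p:mean} and the original worst-case
statements are due to KMO, who build on the study of integration in marriage
markets by \citet{ortega18,ortega19}. The extremal profiles below are theirs,
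with one added parameter to handle single-agent communities. My lower bound
starts from the familiar fact that the TTC outcome is also the outcome of some
serial dictatorship \citep[Section~1]{knuth96}. I do not revisit KMO's result
on restricted preference domains.

Random housing markets were analysed by \citet{fp} and by \citet{knuth96}, who
showed that the expected sum of ranks is $(n+1)H_n-n$, where
$H_n=\sum_{r=1}^n1/r$. KMO quote this theorem and then convert ranks within a
community into ranks in the whole market. The difficulty therefore lies in
Knuth's proof, which constructs a bijection between priority orders and
endowments in order to reduce TTC to random serial dictatorship. That
equivalence was found independently by \citet{as}, and was extended by
\citet{ps}, \citet{carroll} and \citet{bade}. Recent papers still use it to
obtain exact statistics for TTC \citep{ct,envy}. The equivalence theorems say
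more than Lemma~\ref{l:order} below, since they describe the entire allocation
at every profile. An expected rank, however, involves only one agent, and for
one agent no bijection is needed.

The proof of Lemma~\ref{l:order} combines two known devices. Running TTC along
a path is the algorithm of \citet[Section~2]{knuth96}. Generating choices from
independent draws with repetition is the coupon-collector device of
\citet{wilson} and \citet{knuth76} for deferred acceptance, also used by
\citet{envy}. The conclusion is in the spirit of the menu descriptions of
\citet{ght}, in which an agent receives her favourite house from a set that she
cannot influence. What is new, to my knowledge, is that the two devices
together let us read her house off the order of first appearances.

\section{Model}\label{s:model}

\paragraph{Housing markets}
Let $N$ be a set of $n$ agents. Each owns one house, which carries her name,
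and each has a strict preference $\succ_i$ over all $n$ houses. The rank
$\rk_i(h)$ is the position of house $h$ in $\succ_i$, with rank 1 the best.

TTC on a set $S\subseteq N$ works as follows. Each remaining agent of $S$
points to the owner of her favourite remaining house of $S$. Some cycle is
chosen, its members leave with the houses they point to, and the step is
repeated. Distinct cycles are disjoint and a cycle persists until it is chosen,
so the order of the choices does not affect the outcome. Write $x_i^S$ for the
house that $i$ receives. This is the unique strict core allocation of the
market $S$ \citep{ss,rp}, although only the algorithm is used below.

\paragraph{Integration}
Partition $N$ into nonempty communities $C_1,\dots,C_k$ of sizes
$n_1,\dots,n_k$. A community of size one is a \emph{singleton}. Agent
$i\in C_j$ receives $y_i:=x_i^{C_j}$ before integration and $x_i:=x_i^N$ after
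it. Her \emph{gain} is
\[
\gamma_i:=\rk_i(y_i)-\rk_i(x_i),
\]
and she is \emph{harmed} if $\gamma_i<0$. Let $N^-$ be the set of harmed
agents. The total gain and KMO's average percentile gains are
\[
\Gamma:=\sum_{i\in N}\gamma_i,\qquad
\overline\Gamma:=\frac{\Gamma}{n^2},\qquad
\overline\Gamma_{C_j}:=\frac1{n\,n_j}\sum_{i\in C_j}\gamma_i .
\]

\section{Running Example}\label{s:ex}

Take $C_1=\{1,4\}$, $C_2=\{2\}$ and $C_3=\{3\}$, with the following
preferences.
\begin{center}
\begin{tabular}{ccccr}
\toprule
Agent $i$ & Preference & $y_i$ & $x_i$ & $\gamma_i$\\
\midrule
1 & $2\succ4\succ1\succ3$ & 4 & 2 & $1$\\
2 & $1\succ2\succ3\succ4$ & 2 & 1 & $1$\\
3 & $3\succ1\succ2\succ4$ & 3 & 3 & $0$\\
4 & $1\succ2\succ3\succ4$ & 1 & 4 & $-3$\\
\bottomrule
\end{tabular}
\end{center}
After integration, agent 1 trades with agent 2 instead of agent 4, and
$\Gamma=-1$. For $n=4$ and $k=3$, KMO's Proposition~2 asserts that
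$\Gamma\ge0$. The discrepancy comes from agent 3. Their proof credits a gain of
at least 1 to each of $k$ unharmed agents, but an unharmed agent may gain
nothing.

\section{Worst-case Results}\label{s:worst}

Throughout this section, $b$ is the number of communities with at least two
members.

\begin{proposition}\label{p:number}
At every profile, $|N^-|\le n-k$. For every partition with $k\ge2$, some
profile attains equality.
\end{proposition}

\begin{proof}
In TTC on $N$, agent $i$ is unharmed if $y_i$ is still present when her cycle
is chosen. This is the case for the first member of each community to leave,
which proves the bound.

For equality, fix an integer $g$ with $\max\{b,2\}\le g\le k$, and list the
singleton communities last. Give one member of each $C_j$ the label $j$, and
label the other agents $k+1,\dots,n$. Let $p$ send each agent to the next lower
member of her community, and the lowest member to the highest. Let the
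preference lists begin as follows.
\begin{enumerate}
\item Agent $j\le g$ lists $j+1$ (or 1, if $j=g$) and then $p(j)$.
\item Agent $j$ with $g<j\le k$, who is a singleton, lists her own house first.
\item Agent $t>k$ lists $p(t)$, then the rest of $\{1,\dots,t-1\}$, and then
$t$.
\end{enumerate}
Before integration, each agent $i$ receives $p(i)$. After integration, agents
$1,\dots,k$ leave with their first choices, and then $k+1,\dots,n$ leave in
turn with their own houses. The three kinds of agent thus gain $1$, $0$ and
$1-t$. Hence $|N^-|=n-k$ and
\begin{equation}\label{e:example}
\Gamma=g+\binom k2-\binom n2 .
\end{equation}
\end{proof}

With $g=k$, equation \eqref{e:example} shows that KMO's value
$\Gamma=(-n^2+n+k^2+k)/2$ is attained for every partition with $k\ge2$. The
next result determines when this value is the minimum.

\begin{proposition}\label{p:size}
Fix a partition. The minimum of $\Gamma$ over all preference profiles is $0$ if
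$k\in\{1,n\}$, and otherwise it is
\[
\max\{b,2\}+\binom k2-\binom n2 .
\]
In particular, if $k\ge2$ and there are no singletons, or if $k=2<n$, then
\[
\min\overline\Gamma=\frac{-n^2+n+k^2+k}{2n^2}.
\]
\end{proposition}

\begin{proof}
Number the agents $1,\dots,n$ in the order in which they leave TTC on $N$,
breaking ties within a cycle arbitrarily. Every house that $t$ prefers to $x_t$
left before she did, so $\rk_t(x_t)\le t$. Therefore
\[
\delta_t:=\gamma_t+t-1\ge0
\qquad\text{and}\qquad
\Gamma=\sum_{t=1}^n\delta_t-\binom n2 .
\]
Number the communities in the order of their first members. The first member
$f$ of $C_j$ is unharmed and satisfies $f\ge j$, so $\delta_f\ge j-1$.

If $n_j\ge2$, then some member $t$ of $C_j$ has $\delta_t\ge j$. When
$\gamma_f>0$, take $t=f$. Otherwise $x_f=y_f$, and we take $t$ to be the second
member of $C_j$. The house $y_t$ is present when her cycle is chosen. This is
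clear if $y_t\ne f$. If $y_t=f$, then $x_f=y_f$ belongs to a member $h\ge t$ of
$C_j$, so $f$ and $h$ leave in the same cycle, and $t$ leaves with them. Thus
$t$ is unharmed, and $\delta_t\ge t-1\ge f\ge j$.

Summing over the communities gives
\begin{equation}\label{e:lower}
\Gamma\ge b+\binom k2-\binom n2 .
\end{equation}
By \eqref{e:example}, this is sharp whenever $b\ge2$.

Only degenerate partitions remain. If $k=1$, then $x=y$. If $k=n$, nobody is
harmed, and $\Gamma=0$ when all agents rank their own houses first. Finally,
let $b=1$ and $2\le k<n$. If some singleton gains, her $\delta$ adds one more
unit to \eqref{e:lower}. If none does, all singletons keep their houses, and
the other cycles form a run of TTC on the one large community. Then $x=y$ and
$\Gamma=0\ge2+\binom k2-\binom n2$. The claimed bound holds in both cases, and
\eqref{e:example} with $g=2$ attains it.
\end{proof}

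\section{Average-case Results}\label{s:avg}

In a \emph{random market} the partition is fixed, and the preferences are
independent, uniformly random orders of the $n$ houses. One lemma describes an
agent's house both before and after integration.

\begin{lemma}\label{l:order}
In a random market, fix $i\in S\subseteq N$ and condition on $\succ_i$. Put $S$
in a uniformly random order, and let $M$ consist of $i$ and the houses after
it. Then $x_i^S$ has the same distribution as $i$'s favourite house in $M$.
\end{lemma}

\begin{proof}
Run TTC on $S$ along a path, which at first consists of $i$ alone. The last
agent on the path points to her favourite remaining house. If its owner is not
on the path, append the owner. Otherwise a cycle has closed, and it leaves.
Repeat until $i$ leaves.

When an agent other than $i$ has to point, all the houses she pointed to
earlier have left. Permuting the remaining houses in her preference list
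therefore does not change the history. Given the history, her choice is thus
uniform among the remaining houses. So we may generate all these choices from a
single sequence of independent uniform draws from $S$: whoever has to point,
other than $i$, reads on from where the last reader stopped until she meets a
remaining house, and points to it. Almost surely every house appears in the
sequence, and the order of first appearances is uniformly random. Define $M$
from this order.

We claim that \emph{whenever $i$ is alone on the path, the houses that have
left are exactly those that have been read}. This is true at the start. At any
such moment when it is true, house $i$ is unread, and hence so is every house
in $M$. Agent $i$ points to her favourite unread house $h$. If $h=i$, she
leaves with it. Otherwise $i$ and $h$ stay on the path until one of these two
houses is read.
\begin{itemize}
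\item If $i$ is read first, then $h\in M$. The whole path closes into a cycle,
and $i$ receives $h$.
\item If $h$ is read first, the whole path except $i$ leaves, and the claim
holds again. Indeed, each house read so far had already left or was pointed to
by its reader, so it is now gone. Conversely, each house that has left was read
by the agent who received it.
\end{itemize}
So the house that $i$ finally receives lies in $M$, and is her favourite in a
set that contains $M$. It is therefore her favourite in $M$.
\end{proof}

To illustrate, take agent $i=1$ from the running example, let $S=N$, and
generate the other agents' choices from the sequence $3,3,2,3,1,4,\dots$. The
path grows to $1\to2\to3$. Agent 3 reads her own house and leaves, and then
agent 2 does the same. Agent 1 now points to 4, who skips house 3 and points to
1. So agent 1 receives house 4, her favourite in $M=\{1,4\}$.

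KMO's formula now follows directly.

\begin{proposition}\label{p:mean}
In a random market, for every partition and every community $C_j$,
\[
\EE\bigl[\overline\Gamma_{C_j}\bigr]
=\frac{(n+1)[(n_j+1)H_{n_j}-n_j]}{n_j(n_j+1)n}-\frac{(n+1)H_n-n}{n^2}.
\]
\end{proposition}

\begin{proof}
Fix a set of $r$ houses. Agent $i$ prefers any given house outside the set to
all $r$ of them with probability $1/(r+1)$. Her favourite in the set thus has
expected rank $1+\frac{n-r}{r+1}=\frac{n+1}{r+1}$. In Lemma~\ref{l:order}, the
set $M$ is independent of $\succ_i$, and its size is uniform on
$\{1,\dots,m\}$, where $m=|S|$. Hence
\[
\EE\bigl[\rk_i(x_i^S)\bigr]=(n+1)\,a_m,
\qquad
a_m:=\frac1m\sum_{r=1}^m\frac1{r+1}=\frac{(m+1)H_m-m}{m(m+1)}.
\]
Taking $S=C_j$ and $S=N$ gives $\EE[\gamma_i]=(n+1)(a_{n_j}-a_n)$ for every
$i\in C_j$. Dividing by $n$ gives the result.
\end{proof}

The case $S=N$ also reproves Knuth's formula for the expected sum of ranks.
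Moreover, $a_m$ is the average of the first $m$ terms of a strictly decreasing
sequence, so it is strictly decreasing. This gives KMO's comparative statics.

\begin{corollary}
In a random market with $k\ge2$, every agent has a strictly positive expected
gain, and members of a smaller community have a strictly larger one.
\end{corollary}

The lemma also bounds the number of harmed agents, without any need to count
trading cycles.

\begin{proposition}\label{p:harmed}
In a random market, for every partition and every community $C_j$,
\[
\EE\bigl[|N^-\cap C_j|\bigr]\le\frac{n-1}{2n}\,n_j<\frac{n_j}2 .
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{l:order} with $S=N$, each agent receives her first choice after
integration with probability $\EE[|M|]/n=(n+1)/(2n)$. In that event she is not
harmed.
\end{proof}

The first-choice probability is itself known from serial dictatorship
\citep{knuth96,envy}. Used in this way, it improves KMO's asymptotic bound
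$n_j-\sqrt{2\pi n_j}-O(\log n_j)$, which relies on the cycle estimate of
\citet{fp}. It also removes both restrictions on community sizes from their
Corollary~3.

\section{Conclusion}\label{s:end}

Each of KMO's two main results rests on an ordering. The worst case is governed
by the order in which agents leave the integrated market, and the average case
by the order in which houses first appear in a sequence of random draws.
Propositions~\ref{p:size} and~\ref{p:mean} are exact. I make no such claim for
Proposition~\ref{p:harmed}: KMO's simulations put the harmed share at roughly
14 to 22 percent. Computing that share calls for information about the joint
distribution of $x_i$ and $y_i$, whereas Lemma~\ref{l:order} describes them one
at a time.

\end{document}
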